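# ON THE SECOND DERIVATIVES OF BEST LIPSCHITZ APPROXIMATIONS AND THE EXISTENCE OF OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^2$ domain, and let $P_Lg$ be the $L^2$ projection of $g$ onto the $L$-Lipschitz functions that vanish on $\partial\Omega$. Suppose that $g\in W^{s,1}\cap L^2$ has zero trace. We prove that, for almost every $L$, the projection belongs to $W^{s,1}$ if $1<s<2$, and its Hessian is a finite measure if $s>2$. For $1<s<2$, exceptional bounds $L$ do occur. As an application, the gradient constrained tracking problem for the heat equation, with a $C^3$ target compatible with the initial and boundary data, has a unique optimal control in the space of measures for almost every admissible bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be a bounded open set with $C^2$ boundary, let $Q=(0,T)\times\Omega$, and consider the following problem: find a control $u$ that minimizes $\int_Q|y-y_d|^2$ subject to

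$$\partial_ty-\Delta y=f_0+u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\qquad |\nabla y|\le L. \tag{1.1}$$

With $L=1$, this is the example from [7] that Bagh [2, Section 4] treats by lopsided convergence. He shows that weak cluster points of the min/sup points of regularized Lagrangians are min/sup points of the original Lagrangian. These points are multipliers for the constraint, and the result leaves open whether any control is optimal. Since the control carries no cost, the only candidate for the optimal state is $P_Ly_d(t)$, where $P_L$ is the projection of $L^2(\Omega)$ onto

$$K_L=\{y\in H^1_0(\Omega)\mid |\nabla y|\le L\}. \tag{1.2}$$

The existence of an optimal control is therefore a question about the second derivatives of $P_Lg$.

The same projection is the implicit time step of the sandpile models of [1, 11], and it is used in fracture mechanics [6]. When the distance is measured in $H_0^1$, the problem is elliptic and second order estimates are classical (see [4, 8] and the survey [12]). In $L^2$ there is no ellipticity. The function $y=P_Lg$ is a Kantorovich potential for $g-y$, and its second differences are controlled in terms of the distance to the ends of the transport rays [5, 9]. Here, however, the positive and negative parts of $g-y$ are not separated, and rays can be arbitrarily short. We know of no earlier global estimate of order greater than one for $P_Lg$ when $d\ge2$.

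The corresponding theory for the pointwise constraint $y\ge0$ is well known. The projection $g\mapsto g_+$ preserves $W^{s,p}$ for $s<1+1/p$ (Bourdaud and Meyer [3]), and it preserves the space $BH$ of functions whose Hessian is a finite measure (Savaré [13]). In this paper, we show that the nonlocal projection $P_L$ reaches the same thresholds. For $g\in L^2(\Omega)$ with zero trace, we prove the following.

- If $g\in W^{s,1}$, then for almost every $L$ we have $P_Lg\in W^{s,1}$ when $1<s<2$, and $P_Lg\in BH$ when $s>2$.
- For a prescribed $L$, we have $P_Lg\in BH$ if $g\in C^{2,\alpha}(\bar\Omega)$ and the level $|\nabla g|=L$ is nondegenerate.
- If $g\in C^\infty(\bar\Omega)$, then $P_Lg\in W^{s,p}$ for every $L$, every $p\in[1,\infty)$, and every $s<1+1/p$. This range of $s$ is optimal.
- Unlike $g\mapsto g_+$, a fixed projection $P_L$ preserves none of the spaces $W^{s,1}$, $1<s<2$.

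The main idea is to count short rays by a flux. Along a ray, $g-y$ can increase only where $|\nabla g|>L$. In that region, $g-y$ also increases along the gradient lines of $g$, whatever $y$ is. The divergence theorem then bounds the total cross section of the upward sign changes in terms of $g$ alone.

Section 2 recalls the decomposition of Lebesgue measure along rays, and Section 3 contains the counting argument. Sections 4 and 5 treat almost every bound and a prescribed bound, respectively. In Section 6, we return to (1.1).

## 2. Preliminaries

Functions on $\Omega$ are extended by zero unless we say otherwise. Thus $K_L$ consists of the $L$-Lipschitz functions on $\mathbb R^d$ that vanish outside $\Omega$. The bound $L$ ranges over a fixed compact interval $I\subset(0,\infty)$. Constants $c,C>0$ may depend on $\Omega$, on $I$, on smoothness exponents, and on a bound for the norm of $g$ in the space under discussion. They do not depend on $L\in I$. The letter $r$ always denotes one of the numbers $1,\frac12,\frac14,\dots$. Integrals with respect to $L$ may be read as upper integrals.

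We write $S_hu(x)=u(x+h)+u(x-h)-2u(x)$, and we use the following standard facts (see [14] for the fractional spaces).

(a) Let $1<s<2$ and $1\le p<\infty$. A function $u\in L^p(\mathbb R^d)$ belongs to $W^{s,p}$ if and only if $\int_{|h|\le1}\|S_hu\|_p^p|h|^{-d-sp}dh<\infty$. For $p=1$, an equivalent condition is

$$[u]=\sum_{i=1}^d\int_0^\infty\|S_{\tau e_i}u\|_1\,\tau^{-1-s}d\tau<\infty. \tag{2.1}$$

(b) A function $u\in L^1(\mathbb R^d)$ belongs to $BH$ if and only if $\sup_{0<|h|\le 1}\|S_hu\|_1/|h|^2<\infty$. This supremum is comparable to $|D^2u|(\mathbb R^d)$.

(c) Let $g\in W^{s,1}(\Omega)$ have zero trace. If $s\ge2$, its zero extension belongs to $BH$. If $1<s<2$, the extension belongs to $W^{s,1}(\mathbb R^d)$, and

$$\sum_r r^{1-s}\omega(r)\le C,\qquad\text{where }\omega(t)=\sup_{|h|\le t}\|\nabla g(\cdot+h)-\nabla g\|_1. \tag{2.2}$$

Let $y\in K_L$. A *transport ray* is a maximal nondegenerate segment along which $y$ increases with slope $L$. We parametrize each ray by the distance $t$ from its lower end, and we denote its direction by $v$. An interior point of a ray lies on no other ray, and $y$ is differentiable there with gradient $Lv$. In particular, such a point lies in $\Omega$. Let $\mathcal T$ be the set of all interior points of rays.

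THEOREM 2.1 (see [5, 10]). *The end points of the rays form a null set. There are a measure $\nu$ on the set of rays and, for $\nu$-almost every ray $R$, a positive function $J=J_R$ on its interior, such that $J^{1/(d-1)}$ is concave and*

$$\int_{\mathcal T}w\,dx=\int\Big(\int_RwJ\,dt\Big)d\nu(R) \tag{2.3}$$

*for every nonnegative Borel function $w$.*

If $\ell$ is the parameter of an interior point, concavity gives

$$J(\ell)\le(\ell/t)^{d-1}J(t)\quad(0<t\le \ell),\qquad J\ge4^{1-d}\sup_{(0,\ell]}J\quad\text{on }[\ell/4,3\ell/4]. \tag{2.4}$$

## 3. Counting transport rays

Let $g\in L^2(\Omega)$, $y=P_Lg$, and $f=g-y$. Then

$$\int f\,(z-y)\le0\qquad\forall z\in K_L. \tag{3.1}$$

The first lemma is a Dirichlet version of the mass balance of Evans and Gangbo [9]. Its proof uses their type of perturbation.

LEMMA 3.1. *We have $f\le0$ almost everywhere outside $\mathcal T$. On $\nu$-almost every ray whose lower end is in $\Omega$, we have $\int_0^\ell fJ\,dt\le0$ for all $\ell$.*

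*Proof.* For a compact set $A\subset\Omega$, let

$$c_A(x)=\min_{w\in A}\{L|w-x|-y(w)+y(x)\}\ge0,\qquad A^\downarrow=\{c_A=0\}.$$

The function $y+(\epsilon-c_A)_+$ is a maximum of $L$-Lipschitz functions. If $A^\downarrow\subset\Omega$, it belongs to $K_L$ for small $\epsilon$. We insert it in (3.1), divide by $\epsilon$, and let $\epsilon\to0$. This gives $\int_{A^\downarrow}f\le0$.

If no point of $A$ lies on a ray, then $A^\downarrow=A$, and the first assertion follows. Now fix a rational number $\lambda$. Let $A$ be a compact subset of $\mathcal T\cap\{y=\lambda\}$ whose rays have their lower ends in $\Omega$. Then $A^\downarrow$ is the union of the parts of these rays below the level $\lambda$. By inner regularity and (2.3), $\int_{R\cap\{y<\lambda\}}fJ\le0$ for almost every ray that has its lower end in $\Omega$ and crosses this level. Continuity in $\ell$ completes the proof. $\square$

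For $x\in\mathcal T$, let $\ell(x)$ be the distance from $x$ to the lower end $a(x)$ of its ray. We discard the exceptional rays and define

$$G=\{x\in\mathcal T\mid f(x)>0,\ a(x)\in\Omega,\ \ell(x)\le1\},\qquad G_r=G\cap\{r/2<\ell\le r\}.$$

LEMMA 3.2. *For $|h|\le1$ and $\delta\ge0$,*

$$\|S_h\min(y,g)\|_1\le C\Big(\|S_hg\|_1+|h|^2+\delta+\int_{G\cap\{f>\delta\}}\min\big(|h|,|h|^2/\ell\big)dx\Big). \tag{3.2}$$

*Proof.* Let $m=\min(y,g)$. Since $\int S_hm=0$, it suffices to estimate the positive part of $S_hm$. We have $S_hm\le S_hg+2f_+$ everywhere, which takes care of $\{f\le\delta\}$.

On $\{f>0\}$, we have $S_hm\le S_hy\le2L|h|$. Almost every such point $x$ is in $\mathcal T$. The cone $y(a)+L|\cdot-a|$, with $a=a(x)$, touches $y$ from above at $x$. Hence $S_hy(x)\le L|h|^2/\ell(x)$. This takes care of the points with $a(x)\in\Omega$.

If $a\in\partial\Omega$, then $y(x)=L|x-a|$, so $a$ is a nearest boundary point to $x$. Let $B(o,\rho)$ be an exterior ball at $a$, with $\rho$ depending only on $\Omega$. On $\bar\Omega$, the function $L(|\cdot-o|-\rho)$ touches $y$ from above at $x$. Hence $S_hy(x)\le L|h|^2/\rho$, unless $x$ is within $|h|$ of the boundary. That strip has measure at most $C|h|$, so it contributes at most $C|h|^2$. $\square$

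We have $P_L(-g)=-y$ and $y=\min(y,g)-\min(-y,-g)-g$. All our hypotheses are invariant under $g\mapsto-g$. Therefore, the bounds we obtain for the right side of (3.2) are also bounds for $\|S_hy\|_1$.

For $x\in G$ and $\ell=\ell(x)$, we write

$$\langle w\rangle_x=\int_0^\ell wJ\,dt\Big/\int_0^\ell J\,dt.$$

Lemma 3.1 says that $\langle f\rangle_x\le0$. By (2.4), we have $\langle\ell-t\rangle_x\ge c\ell$ and $J(\ell)\le C\ell^{-1}\int_0^\ell J$. The last inequality and (2.3) give, for every ball $B$ of radius $r$ and every $w\ge0$,

$$\int_{G_r\cap B}\langle w\rangle_x\,dx\le C\int_{2B}w. \tag{3.3}$$

LEMMA 3.3. *For every integer $k\ge2$, there is $\theta\in(0,\frac14)$ with the following property. If $x\in G$ and $f\ge0$ almost everywhere on the part $(\theta\ell,\ell)$ of its ray, then every polynomial $P(t)$ of degree at most $k$ satisfies*

$$|P(\ell)|+\ell|P'(\ell)|\le C\langle|f-P|\rangle_x. \tag{3.4}$$

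*Proof.* Since $\langle f\rangle_x\le0$, we have $\int_{\theta\ell}^\ell|f|J\le\int_0^{\theta\ell}|f|J$. Hence

$$\int_{\theta\ell}^\ell|P|J\le\int_0^{\theta\ell}|P|J+\int_0^\ell|f-P|J.$$

Let $M=\max_{[0,\ell]}|P|$, and divide by $\ell\sup_{(0,\ell]}J$. By (2.4) and the equivalence of norms on polynomials, $cM\le\theta M+\langle|f-P|\rangle_x$, where $c$ depends only on $k$ and $d$. Take $\theta<\min(c/2,1/4)$, and use $\ell|P'(\ell)|\le CM$. $\square$

Given $k$, let $G^*$ be the set of points of $G$ at which the hypothesis of Lemma 3.3 fails. Below such a point, $f$ changes sign at a comparable distance from the lower end. The next lemma counts these sign changes.

Suppose that $g\in W^{2,1}(\Omega)$ has zero trace. For $0<\delta\le1$, put

$$\sigma=|\nabla g|-L,\qquad \chi_\delta=\min\Big(1,\frac{(|\nabla g|^2-L^2)_+}{L\delta}\Big),\qquad X_\delta=\chi_\delta\frac{\nabla g}{|\nabla g|},$$

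and let $\Phi(\delta)=\int_\Omega|\operatorname{div}X_\delta|$ and $\Phi_0=\liminf_{\delta\to0}\Phi(\delta)$. The chain rule gives

$$\Phi(\delta)\le C\int_\Omega|D^2g|\,\big(1+\delta^{-1}1_{\{0<\sigma<\delta\}}\big). \tag{3.5}$$

By Fubini's theorem and Fatou's lemma,

$$\int_I\Phi_0\,dL\le C. \tag{3.6}$$

LEMMA 3.4. *Let $g\in W^{2,1}(\Omega)\cap L^2(\Omega)$ have zero trace. Let $H$ be bounded, Lipschitz, piecewise $C^1$, nondecreasing, and zero on $(-\infty,0]$. Then*

$$\int_\Omega\chi_\delta\,\sigma H'(f)\le\Phi(\delta)\sup H,\qquad\int_{G^*\cap\{f>\delta\}}\frac{dx}{\ell}\le C\Phi(\delta). \tag{3.7}$$

*Consequently,*

$$\int_\Omega\sigma_+H'(f)\le\Phi_0\sup H,\qquad\int_{G^*}\frac{dx}{\ell}\le C\Phi_0. \tag{3.8}$$

*Proof.* Since $|\nabla y|\le L$, we have $X_\delta\cdot\nabla f\ge\chi_\delta\sigma$. Both $X_\delta$ and $H(f)$ belong to $W^{1,1}\cap L^\infty$, and $H(f)$ has zero trace. Therefore,

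$$\int\chi_\delta\sigma H'(f)\le\int X_\delta\cdot\nabla H(f)=-\int H(f)\operatorname{div}X_\delta.$$

This proves the first inequality. In particular, $w=\delta^{-1}1_{\{0<f<\delta\}}\chi_\delta\sigma$ satisfies $\int w\le\Phi(\delta)$.

By smooth approximation and (2.3), $f$ is locally absolutely continuous on almost every ray, with $f'=\nabla g\cdot v-L\le\sigma$. Let $x\in G^*$ and $f(x)>\delta$. On $(\theta\ell,\ell]$, the function $f$ rises from a negative value to a value above $\delta$. Hence

$$\delta^{-1}\int_{\theta\ell}^\ell1_{\{0<f<\delta\}}(f')_+\,dt\ge1.$$

The set where $f'\le\delta/2$ contributes at most $1/2$, since $\ell\le1$. Elsewhere, $\sigma>\delta/2$ and $\chi_\delta=1$. Thus $\int_{\theta\ell}^\ell w\,dt\ge1/2$, and (2.4) gives

$$J(\ell)\le2\theta^{1-d}\int_{\theta\ell}^\ell wJ\,dt.$$

We divide by $\ell$ and integrate over the points of $G^*\cap\{f>\delta\}$ on the ray. The result is at most $2\theta^{1-d}\log(1/\theta)\int_RwJ$. Integration with respect to $\nu$ proves the second inequality. Finally, (3.8) follows by monotone convergence. $\square$

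## 4. Regularity for almost every bound

We can now state the main theorem.

THEOREM 4.1. *Let $s>1$, and let $g\in W^{s,1}(\Omega)\cap L^2(\Omega)$ have zero trace.*

(i) *If $s<2$, then $\int_I\|P_Lg\|_{W^{s,1}(\mathbb R^d)}\,dL\le C$.*

(ii) *If $s>2$, then $\int_I|D^2P_Lg|(\mathbb R^d)\,dL\le C$.*

*In particular, for almost every $L>0$, the projection belongs to $W^{s,1}$ in case* (i) *and to $BH$ in case* (ii).

The proof rests on two estimates at a single scale.

LEMMA 4.2. *If $g\in W^{1,1}_0(\Omega)\cap L^2(\Omega)$, then $\int_I|G_r|\,dL\le C\omega(r)$.*

*Proof.* We may assume $g\neq0$. Let $\psi$ be the convolution of $g$ with an even smooth mollifier of radius $r$, and let

$$b(x)=r^{-2d}\int e^{-|x-z|/r}\int_{|w|\le10r}|\nabla g(z+w)-\nabla g(z)|\,dw\,dz.$$

Then $b>0$, $|\nabla b|\le b/r$, and $\int b\le C\omega(r)$. In particular, the values of $b$ on a ball of radius $2r$ are comparable. The mean oscillation of $\nabla g$ on $B(x,5r)$ is at most $Cb(x)$. The mollifier reproduces affine functions, so this bound and the Sobolev–Poincaré inequality give, with $q=d/(d-1)$,

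$$r|D^2\psi(x)|\le Cb(x),\qquad\int_{B(x,2r)}|g-\psi|^q\le Cr^d\,(rb(x))^q. \tag{4.1}$$

In this proof, let $\sigma=|\nabla\psi|-L$ and $F=\psi-y$. For $x\in G_r$, put

$$E(x)=|g-\psi|(x)+\langle|g-\psi|\rangle_x.$$

Below $x$ on its ray, $F'\le\sigma(x)+Cb(x)$. Since $f(x)>0\ge\langle f\rangle_x$, we obtain $F(x)\ge-E(x)$, $\langle F\rangle_x\le E(x)$, and

$$-E(x)\le F(x)-\langle F\rangle_x\le(\sigma(x)+Cb(x))\,\langle\ell-t\rangle_x.$$

Recall that $cr\le\langle\ell-t\rangle_x\le r$. It follows that, for a large constant $\Lambda$ and a small constant $c_1$, the set $G_r$ is covered by

$$\begin{aligned}
A_1&=\{|\sigma|<\Lambda b\},\\
A_2&=G_r\cap\{|\sigma|\ge\Lambda b,\ E\ge c_1r|\sigma|\},\\
A_3&=\{\sigma\ge\Lambda b,\ |F|\le3r\sigma\}.
\end{aligned}$$

By Fubini's theorem, $\int_I|A_1|\,dL\le2\Lambda\int b$.

To estimate $A_2$, cover $\Omega$ by balls $B_i=B(x_i,r)$ with bounded overlap. If $x\in A_2\cap B_i$ and $\Lambda$ is large, then (4.1) gives $b(x_i)\le|\sigma(x_i)|\le2|\sigma(x)|$. By Jensen's inequality, (3.3), and (4.1),

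$$\int_{G_r\cap B_i}E^q\le Cr^d(rb(x_i))^q.$$

Chebyshev's inequality now yields

$$|A_2\cap B_i|\le Cr^d\Big(\frac{b(x_i)}{|\sigma(x_i)|}\Big)^q1_{\{|\sigma(x_i)|\ge b(x_i)\}}.$$

Since $q>1$, the integral in $L$ is at most $Cr^db(x_i)$. Summing over $i$, we obtain $\int_I|A_2|\,dL\le C\int b$.

For $A_3$, we use a flux argument. For almost every $L$, the bounded set $U=\{\sigma>0\}$ has a smooth boundary. On $\bar U$, let $n=\nabla\psi/|\nabla\psi|$, and let $\varphi$ be the truncation to $[-4,4]$ of $F/(r(\sigma+b))$. We have $n\cdot\nabla F\ge\sigma$ and $|\nabla(\sigma+b)|\le Cb/r$. Hence, where $|\varphi|<4$,

$$n\cdot\nabla\varphi\ge\frac{\sigma-Cb}{r(\sigma+b)}.$$

For large $\Lambda$, this gives $r\,n\cdot\nabla\varphi\ge\frac12 1_{A_3}-C1_{A_1}$ almost everywhere in $U$. By the divergence theorem,

$$|A_3|\le C|A_1|+Cr\Big(\mathcal H^{d-1}(\partial U)+\int|D^2\psi|\Big).$$

The coarea formula and (4.1) show that the integral over $I$ is at most $C\int b$. $\square$

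LEMMA 4.3. *Let $g\in W^{2+\alpha,1}(\Omega)\cap L^2(\Omega)$ have zero trace, where $0<\alpha<1$, and define $G^*$ with $k=2$. Then*

$$\int_I|G_r\setminus G^*|\,dL\le Cr^{1+\alpha/3}\log(2/r). \tag{4.2}$$

*Proof.* Let $\tilde g\in W^{2+\alpha,1}(\mathbb R^d)$ be an extension of $g|_\Omega$. Cover $\Omega$ by at most $Cr^{-d}$ balls $B_i=B(x_i,r)$ whose doubles have bounded overlap. Let $q_i$ be the quadratic polynomial whose derivatives of orders $0,1,2$ have the same means on $2B_i$ as those of $\tilde g$. Put

$$a_i=r+r|D^2q_i|,\qquad b_i=r^{-d}\int_{2B_i}\big(r^{-1}|\tilde g-q_i|+|\nabla\tilde g-\nabla q_i|\big).$$

Clearly, $\sum r^da_i\le Cr$. By Poincaré's inequality,

$$\sum_i r^db_i\le Cr\sum_i\int_{2B_i}|D^2\tilde g-D^2q_i|\le Cr^{1+\alpha}.$$

For $x\in G_r\cap B_i$, let

$$E(x)=r^{-1}\langle|g-q_i|\rangle_x+r^{-1}|g-q_i|(x)+|\nabla g-\nabla q_i|(x).$$

By (3.3), $\int_{G_r\cap B_i}E\le Cr^db_i$. If $x\notin G^*$, we apply Lemma 3.3 to the restriction of $q_i-y$ to the ray. With $\sigma=|\nabla g|-L$, this gives

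$$f(x)\le CrE(x),\qquad\sigma(x)\ge-CE(x). \tag{4.3}$$

Let $\tau=r^{\alpha/3}$, and let $c_1$ be a small constant. We divide $(G_r\setminus G^*)\cap B_i$ into three classes.

*Points with $|\sigma|\le\tau a_i$.* After integration in $L$ and summation in $i$, they contribute at most $C\tau r$.

*Points with $|\sigma|>\tau a_i$ and $E\ge c_1\tau|\sigma|$.* Let $D_i=\big||\nabla q_i(x_i)|-L\big|$. Since $D_i\le|\sigma|+E+a_i$, these points satisfy $E\ge c\tau^2(r+D_i)$. Their measure is thus at most $Cr^db_i\tau^{-2}/(r+D_i)$. Integration and summation give $Cr^{1+\alpha}\tau^{-2}\log(2/r)$.

*The remaining points.* By (4.3), they satisfy $\sigma>\tau r$ and $0<f\le Cr\tau\sigma$. These conditions do not involve $i$. The points with $f\ge1$ have total measure at most $Cr\tau\|\nabla g\|_1$. At the others,

$$1\le\frac{Cr\tau\,\sigma}{f+(r\tau)^2}.$$

We apply (3.8) with $H(t)=\log(1+\min(t_+,1)/(r\tau)^2)$. Their measure is then at most $Cr\tau\Phi_0\log(2/r)$, and (3.6) completes the proof. $\square$

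*Proof of Theorem 4.1.* (i) We have $\|S_hg\|_1\le|h|\omega(|h|)$. Lemma 3.2 with $\delta=0$ and Lemma 4.2 give

$$\int_I\|S_hP_Lg\|_1\,dL\le C|h|^2+C\sum_r\min(|h|,|h|^2/r)\,\omega(r). \tag{4.4}$$

Multiply by $|h|^{-d-s}$ and integrate over $|h|\le1$. Since $1<s<2$, the result is at most $C+C\sum_rr^{1-s}\omega(r)$. We conclude by (2.2) and fact (a).

(ii) We may assume $s=2+\alpha$ with $0<\alpha<1$. By (3.8),

$$\int_G\frac{dx}\ell\le C\Phi_0+2\sum_r\frac{|G_r\setminus G^*|}{r}.$$

By (3.6) and Lemma 4.3, the integral over $I$ is at most $C$. Lemma 3.2 and facts (b) and (c) give the assertion. $\square$

*Example 4.4.* No smoothness of $g$ can improve $BH$ to $W^{2,1}$. Let $\Omega=\{1<|x|<3\}$ and $g=(|x|-1)(3-|x|)$. For $L\le1$, every $z\in K_L$ satisfies $z\le L\operatorname{dist}(\cdot,\partial\Omega)\le g$ in $\Omega$. Hence $P_Lg=L\operatorname{dist}(\cdot,\partial\Omega)$. Its gradient jumps across $|x|=2$. For all these $L$, the projection therefore belongs to none of the spaces $W^{1+1/p,p}(\Omega)$, $1\le p<\infty$.

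## 5. Regularity for a prescribed bound

We now fix $L$ and write $\sigma=|\nabla g|-L$.

THEOREM 5.1. *Let $g$ vanish on $\partial\Omega$.*

(i) *If $g\in C^{2,\alpha}(\bar\Omega)$, $0<\alpha<1$, then*

$$|D^2P_Lg|(\mathbb R^d)\le C\Big(1+\liminf_{\delta\to0}\frac{|\{x\in\Omega:|\sigma|\le\delta\}|}{\delta}+\int_\Omega|\sigma|^{-2/(2+\alpha)}\Big). \tag{5.1}$$

*In particular, $P_Lg\in BH$ whenever $|\{x\in\Omega:|\sigma|\le\delta\}|=O(\delta)$.*

(ii) *If $g\in C^\infty(\bar\Omega)$, then $\|P_Lg\|_{W^{s,p}}\le C$ for every $L\in I$, whenever $1\le p<\infty$ and $1<s<1+1/p$.*

*Proof.* (i) Take $k=2$. By (3.5), the first two terms of (5.1) control $\Phi_0$. In view of Lemma 3.2 and (3.8), it remains to integrate $1/\ell$ over $G\setminus G^*$.

At a point $x$ of this set, apply Lemma 3.3 to the quadratic Taylor polynomial of $f$ along the ray at $t=\ell$. Since $y$ is affine on the ray, the remainder is at most $C\ell^{2+\alpha}$. Hence

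$$f(x)\le C\ell^{2+\alpha},\qquad\sigma(x)\ge f'(\ell)\ge-C\ell^{1+\alpha}.$$

If $\sigma(x)\le\ell^{1+\alpha/2}$, then $1/\ell\le C|\sigma|^{-2/(2+\alpha)}$. Otherwise,

$$1/\ell\le\sigma\ell^{-2-\alpha/2}\le C\sigma f^{-\gamma},\qquad\gamma=\frac{2+\alpha/2}{2+\alpha}<1.$$

Apply (3.8) to $H(t)=(\min(t_+,1+\|f\|_\infty)+\epsilon)^{1-\gamma}-\epsilon^{1-\gamma}$, and let $\epsilon\to0$. This gives $\int_{\{f>0\}}\sigma_+f^{-\gamma}\le C\Phi_0$, and (5.1) follows.

(ii) Fix $k\ge3$. We first show that $\Phi(\delta)\le C\delta^{-1/k}$, by polynomial approximation in the manner of Yomdin [15]. Let $w$ be a smooth extension of $|\nabla g|^2-L^2$. Divide each line parallel to a coordinate axis into intervals of length $\delta^{1/k}$. On each interval that meets $\Omega$, the Taylor polynomial $P$ of $w$ of degree $k-1$ satisfies $|w-P|\le C\delta$ and $|w'-P'|\le C\delta^{1-1/k}$. Since $P$ has fewer than $k$ intervals of monotonicity, on such an interval we have

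$$\int1_{\{0<w<L\delta\}}|w'|\le\int1_{\{|P|\le C\delta\}}|P'|+C\delta\le C\delta.$$

Summing over the intervals and integrating over the lines gives $\int_\Omega|\nabla\chi_\delta|\le C\delta^{-1/k}$. The claim follows.

On $G\setminus G^*$, Lemma 3.3 and Taylor's formula give $f\le C\ell^k$. Thus $1/\ell\le C\delta^{-1/k}$ at the points of this set where $f>\delta$. We combine this with (3.7) and take $\delta=|h|^2$ in (3.2). The result is $\|S_hy\|_1\le C|h|^{2-2/k}$. Since $\|S_hy\|_\infty\le2L|h|$, we obtain

$$\|S_hy\|_p^p\le C|h|^{p+1-2/k}.$$

Choose $k$ with $sp<p+1-2/k$, and use fact (a). $\square$

The next theorem shows that Theorem 4.1(i) cannot hold for every bound.

THEOREM 5.2. *Let $1<s<2$. There is a bounded function $g\in W^{s,1}(\mathbb R^d)$, compactly supported in $\Omega$, such that $P_1g\notin W^{s,1}(\mathbb R^d)$.*

*Proof.* For a ball $B$, let $[u]_B$ be the seminorm (2.1) restricted to the pairs $(x,\tau)$ with $x\pm\tau e_i\in B$. It vanishes on affine functions, and it is lower semicontinuous in $L^1(B)$. For disjoint balls, $\sum_B[u]_B\le[u]$.

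*Step 1: a problem on the line.* Let $M$ be large and $\eta=e^{-M}$. Choose a nondecreasing Lipschitz function $W$ with $W(t)=t$ for large $|t|$, such that $W'=0$ on $(0,\eta)$ and $W'=1/(Mt^2)$ on $(\eta,1)$. Put $V_0=t-W$ and $V_1=\eta^{-1}1_{(0,\eta)}$.

For $0\le A\le1$, let $b=\eta e^{MA}$. Let $Z_A$ equal $W(b)$ on $(0,b)$ and $W$ elsewhere. The residual $W+AV_1-Z_A$ is supported in $[0,b]$, and its integral is $A-\int_0^btW'\,dt=0$. It is constant on $(0,\eta)$ and nonpositive on $(\eta,b)$, so its primitive is nonnegative. Integration by parts then shows that $t-Z_A$ is the $L^2(\mathbb R)$ projection of $V_0-AV_1$ onto $\{Y'\le1\}$.

We have $\partial_AZ_A=b^{-1}1_{(0,b)}$. If $1/M\le\tau\le2/M$ and $A\pm\tau\in[0,1]$, integration over $t>b$ gives

$$\|Z_{A+\tau}+Z_{A-\tau}-2Z_A\|_{L^1(0,1)}\ge\int_0^\tau(1-e^{-Mu})\,du\ge c/M.$$

Let $A:\mathbb R\to[0,1]$ be smooth and $1$-periodic, with $A(\xi)=\xi$ on $[\frac14,\frac34]$. Let $Y(\cdot,\xi)$ be the projection of $V_0-A(\xi)V_1$. Taking second differences in $\xi$, we obtain

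$$\int_{1/M}^{2/M}\|S_\tau Y\|_{L^1((0,1)^2)}\,\tau^{-1-s}d\tau\ge cM^{s-1}. \tag{5.2}$$

Projections are nonexpansive. We may therefore replace $V_0$ and $V_1$ by nearby functions in $C_c^\infty(\mathbb R)$, keeping $\|V_1\|_1\le2$ and (5.2) with half the constant.

*Step 2: a problem in $\mathbb R^d$.* Fix $\zeta\in C_c^\infty(\mathbb R^{d-1})$ equal to $1$ on $[-1,2]^{d-1}$. For a positive integer $n$, put

$$V(x)=\zeta(x_2,\dots,x_d)\big(V_0(x_1)-A(nx_2)V_1(x_1)\big).$$

Then $[V]\le Cn^s+C_M$, with $C$ independent of $M$. Choose a ball $B=B(0,R)$ that contains $[-1,2]^d$ and satisfies $|V|\le(R-|x|)_+$.

The $L^2(\mathbb R^d)$ projection $Y_0$ of $V$ onto $\mathcal C_0=\{\partial_1Y\le1\}$ is computed line by line. By (5.2), $[Y_0]_B\ge cM^{s-1}n^s$. Hence $[Y_0]_B/[V]$ can be made arbitrarily large.

For $0<\epsilon<1$, let

$$\mathcal C_\epsilon=\{Y\in L^2(\mathbb R^d)\mid|(1-\epsilon)e_1+\epsilon\nabla Y|\le1\}\subset\mathcal C_0.$$

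These closed convex sets increase as $\epsilon$ decreases. Their union is dense in $\mathcal C_0$, as one sees by mollifying and multiplying by a constant slightly less than $1$. Thus the projections $Y_\epsilon$ of $V$ onto $\mathcal C_\epsilon$ converge to $Y_0$ in $L^2$.

Each $\mathcal C_\epsilon$ is a lattice and contains $\pm(R-|x|)_+$. Truncation between these two functions does not increase the distance to $V$. Hence $Y_\epsilon$ vanishes outside $B$. The inequality

$$\int_B(V-Y_\epsilon)(Z-Y_\epsilon)\le0 \tag{5.3}$$

holds for every $Z$ on $\mathbb R^d$ that satisfies the gradient constraint of $\mathcal C_\epsilon$. Indeed, truncation with a larger radius puts $Z$ in $\mathcal C_\epsilon$ without changing it on $B$.

By lower semicontinuity, for every $N$ we can choose $V$, $B$, and $\epsilon=\epsilon_N$ so that $[Y_\epsilon]_B\ge4^N[V]$.

*Step 3: small copies.* Take a $1$-Lipschitz function $\varphi\in C_c^\infty(B(0,1))$ that equals $x_1$ near the origin. Choose disjoint balls $B(z_N,\rho_N)$ in a compact subset of $\Omega$, with $\rho_N=c2^{-N}$, and let

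$$g_0=\sum_N(1-\epsilon_N)\rho_N\,\varphi\big((\cdot-z_N)/\rho_N\big).$$

Then $g_0\in W^{s,1}\cap K_1$, and $\nabla g_0=(1-\epsilon_N)e_1$ on some ball $D_N$.

Inside $D_N$, add to $g_0$ copies $\epsilon\lambda V((\cdot-z)/\lambda)$ of the $N$th function $V$, on disjoint balls $z+\lambda B$. Each copy has seminorm $\epsilon\lambda^{d+1-s}[V]$, and there is room for $c_N\lambda^{-d}$ copies. Since $s>1$, we can choose $\lambda$ and the number of copies so that their seminorms add up to a number in $[2^{-N},2^{1-N}]$, and each copy is bounded by $2^{-N}$. The resulting function $g$ is bounded and belongs to $W^{s,1}$.

Define $y$ in the same way, with $Y_\epsilon$ in place of $V$. Then $y\in K_1$. Applying (5.3) on each small ball gives (3.1), so $y=P_1g$. But $[y]\ge\sum_N4^N2^{-N}=\infty$. $\square$

## 6. Application

We return to (1.1), under the following assumptions.

*Assumptions on the data.* We have $f_0\in L^2(Q)$. The target $y_d\in C^3(\bar Q)$ vanishes on $[0,T]\times\partial\Omega$, and $y_0=y_d(0)$. A bound $L>0$ is *admissible* if $y_0\in K_L$.

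A *generalized control* is a distribution $u=\partial_ty-\Delta y-f_0$ on $Q$, where $y\in C([0,T];L^2(\Omega))$, $y(0)=y_0$, and $y(t)\in K_L$ for all $t$. By uniqueness for the heat equation, $u$ determines $y$.

THEOREM 6.1. *Under the above assumptions, for every admissible $L$ there is exactly one optimal generalized control $\bar u$. Its cost equals the infimum of (1.1) over $L^2(Q)$. Furthermore,*

(i) *$\bar u$ is a finite measure on $Q$ whenever*

$$\big|\{(t,x)\in Q: \big||\nabla y_d|-L\big|\le\delta\}\big|=O(\delta), \tag{6.1}$$

*and* (6.1) *holds for almost every $L$;*

(ii) *if $y_d\in C^\infty(\bar Q)$, then $\bar u\in L^2(0,T;H^{-\kappa}(\Omega))$ for every admissible $L$ and every $\kappa>1/2$.*

*Proof.* The function $\bar y(t)=P_Ly_d(t)$ is Lipschitz with values in $L^2(\Omega)$, and $\bar y(0)=y_0$. It is the unique minimizer of the cost at each time. This gives the existence and uniqueness of $\bar u$.

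To compare the infima, replace $\bar y$ by $\operatorname{sign}(\bar y)(|\bar y|-\epsilon)_+$ and mollify in space at radius $\epsilon/(2L)$. Call the result $z_\epsilon$, and put $\vartheta=\min(1,t/\epsilon)$. The states $(1-\vartheta)y_0+\vartheta z_\epsilon$ take values in $K_L$, have controls in $L^2(Q)$, and converge to $\bar y$ in $L^2(Q)$.

Since $\partial_t\bar y-f_0\in L^2(Q)$, only $\Delta\bar y$ remains to be estimated. For (i), integrate (5.1) over $t$, with $\alpha=1/2$. By Fatou's lemma and (6.1), the result is finite. Condition (6.1) holds at every point of differentiability of the distribution function of $|\nabla y_d|$, hence for almost every $L$. For (ii), apply Theorem 5.1(ii) with $p=2$, uniformly in $t$. $\square$

*Remark 6.2.* Condition (6.1) holds if the space-time gradient of $|\nabla y_d|$ does not vanish on the set $\{|\nabla y_d|=L\}\subset\bar Q$. This gives a direct test for the bound $L=1$ used in [2].

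*Remark 6.3.* Measures cannot be replaced by functions in Theorem 6.1. Take $y_d=tg$, with $g$ as in Example 4.4, and let $L<T$. Then $\bar u$ has a nonzero singular part on $(L,T)\times\{|x|=2\}$. Hence (1.1) has no solution in $L^2(Q)$.

*Remark 6.4.* We do not settle two endpoint questions. For $g\in W^{2,1}$, estimate (4.4) gives $\int_I\|S_hP_Lg\|_1\,dL\le C|h|^2\log(2/|h|)$, and we do not know whether the logarithm can be removed. For smooth $g$, we do not know whether $P_Lg\in BH$ at the bounds where the right side of (5.1) is infinite.
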